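# Identifiability of complex-valued ICA with symmetric sources when the common phase is lost

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hermitian weighted covariance matrices and $M$-estimators of scatter use an observation $z$ only through $zz^H$. We ask how much of the complex-valued independent component analysis (ICA) model can be identified from the law of $zz^H$. A Darmois–Skitovich theorem for this problem is proved for symmetric sources and a square mixing matrix, without moment or density assumptions. Every spurious solution splits into indecomposable blocks. A block of three or more sources is Gaussian up to a common phase. A block of two sources need not be. It either comes from the Bartlett decomposition of a real Wishart matrix, with circular Gaussian noise allowed, or is a *mirror pair*, which a $45^\circ$ rotation turns into its complex conjugate. Mirror pairs with finitely many amplitudes are classified: their alphabets are BPSK and the parallelograms with an angle of $45^\circ$. A lattice Gaussian law gives a further example. Under an explicit fourth-order condition, a one-term extension of the DOGMA method separates even identically distributed sources from $zz^H$ alone.

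## 1. Introduction

In complex-valued ICA one observes $z=As$, where $A$ is an unknown non-singular $d\times d$ matrix and the sources $s_1,\dots,s_d$ are independent. The model is standard in sensor array processing, where signals such as BPSK and QAM are not circular. Its identifiability rests on the Darmois–Skitovich theorem (Comon, 1994), whose complex form is due to Eriksson and Koivunen (2006). The law of $z$ determines $A$, up to the order and scale of its columns, unless two sources are Gaussian with the same circularity coefficient.

Ollila, Oja and Koivunen (2008) generalized the FOBI algorithm of Cardoso (1989) to the DOGMA method, which diagonalizes a scatter matrix and a spatial scatter matrix. They do not assume circular sources. Yet their unsymmetrized examples (the covariance, kurtosis and sign covariance matrices, and Tyler's and Huber's $M$-estimators) all depend on an observation only through $zz^H$. The resulting estimators do not change when each observation is multiplied by its own phase factor. This is useful when the sensors share a carrier offset or a noisy oscillator.

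For circular sources the invariance costs nothing. For other sources a random common phase generally destroys independence, and the Darmois–Skitovich theorem no longer applies. So which sources can be separated from the law of $zz^H$?

We study this question for symmetric sources, the condition under which Ollila et al. show that every scatter matrix is diagonal at $s$. Theorem 1 describes the possible ambiguities, and several of them are not Gaussian. A three-parameter family of source pairs, running from Gaussian signals to BPSK, admits a continuum of solutions. Other pairs admit exactly two solutions, for example two signals with the alphabet $\{\pm1,\pm(1+2j)\}$. For two sources we obtain a necessary and sufficient condition for identifiability. For any $d$ we obtain simple sufficient conditions, which cover all the usual digital constellations except BPSK.

Some earlier work is close. Mesters and Zwiernik (2024) identify real mixtures of dependent, sign-symmetric components under a genericity condition that fails for exchangeable components. Our main concern is precisely the non-generic case. That BPSK signals are degenerate for constant modulus methods is familiar (van der Veen and Paulraj, 1996; van der Veen, 1997). Geiger and Heckerman (1998) characterize bivariate Wishart laws through different independence properties.

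Two of our tools are borrowed. Orthogonalization by symmetry followed by Gaussian damping was introduced in ICA by Anderson et al. (2015). The bilinear expressions in the main proof are Rankin–Cohen brackets, and our recursion (A.3) has the form studied by Zagier (1994).

Sections 2 and 3 give the notation and the model. Section 4 constructs the exceptional pairs. Section 5 contains the main results and Section 6 a communications example. Section 7 concludes, and the proofs are in the Appendix.

## 2. Complex random vectors up to a phase: Preliminaries

Write $j=\sqrt{-1}$, let $^*$ denote entrywise conjugation, and let $=_d$ denote equality in law. The kurtosis and circularity coefficient of a zero-mean variable are

$$\kappa(s)=\frac{E|s|^4}{(E|s|^2)^2}-2,\qquad \lambda(s)=\frac{|Es^2|}{E|s|^2}\le 1 .$$

Throughout, $g$ is a circular Gaussian vector with identity covariance matrix.

**Definition 1.** Random vectors $z$ and $z'$ are *equivalent*, written $z\simeq z'$, if $zz^H=_d z'z'^H$. A functional is *phase-blind* if it agrees on equivalent vectors.

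Since $zz^H$ determines $z$ up to a phase, $z\simeq z'$ holds exactly when $e^{j\Theta}z=_d e^{j\Theta}z'$ for an independent uniform angle $\Theta$. Equivalence is therefore preserved by linear maps, by conjugation, and by adding or appending an independent circular vector.

**Definition 2.** A *source vector* has independent, non-degenerate components with $s_i=_d-s_i$.

For $t>0$, the damped expectation of a function of a random vector $v$ is

$$E_t[f(v)]=E\big[f(v)e^{-t\|v\|^2}\big]\big/E\big[e^{-t\|v\|^2}\big].$$

Under $E_t$ a source vector remains a source vector, and all its moments exist. Put

$$\sigma_i(t)=E_t|s_i|^2,\qquad \rho_i(t)=E_t s_i^2,\qquad c_i(t)=E_t|s_i|^4-2\sigma_i(t)^2 .$$

For a complex symmetric matrix $\Gamma$, define the phase-blind matrices

$$S(v)=E_t[vv^H],\qquad N(v,\Gamma)=E_t\big[(v^H\Gamma v^*)\,vv^T\big]-2S(v)\,\Gamma\, S(v)^T .$$

**Lemma 1.** *Let $v\simeq Us$, where $U$ is unitary and $s$ is a source vector. Then*

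$$S(v)=U\operatorname{diag}(\sigma_i)U^H,\qquad N(v,U\Gamma U^T)=U\operatorname{diag}(M\gamma)U^T,$$

*where $\gamma$ is the diagonal of $\Gamma$, $M_{ii}=c_i$, and $M_{il}=\rho_i\rho_l^*$ for $i\ne l$.*

## 3. ICA model with an unknown common phase

We consider

$$z=e^{j\Theta}As,\tag{1}$$

where $s$ is a source vector, $A$ is non-singular, and the random angle $\Theta$ is arbitrary and may depend on $s$.

Let $\mathcal G$ be the set of matrices with exactly one non-zero entry in each row and column. For $G\in\mathcal G$, the vector $Gs$ is a *copy* of $s$. A matrix $W$ is *separating* if $WA\in\mathcal G$.

**Definition 3.** A non-singular matrix $W$ is a *solution* if $Wz$ is equivalent to a source vector. Solutions are counted up to left multiplication by $\mathcal G$. The source $s_i$ is *identifiable* if, for every solution $W$, some component of $WAs$ is a constant multiple of $s_i$.

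Each solution explains the law of $zz^H$ exactly, so no phase-blind method can tell which is the true one. If $\Theta$ is uniform and independent of $s$, no method at all can.

## 4. Exceptional pairs of sources

Write

$$R_\theta=\begin{pmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{pmatrix}.$$

### 4.1. Bartlett pairs

For real $\nu\ge1$, take independent fair signs $\epsilon_1,\epsilon_2$, a real standard normal variable $\zeta$, and chi variables $\chi_\nu,\chi_{\nu-1}$, with $\chi_0=0$. Set

$$b_\nu=\nu^{-1/2}\big(\epsilon_1\chi_\nu,\ \zeta+j\epsilon_2\chi_{\nu-1}\big)^T,\qquad b_\infty=(\epsilon_1,\ j\epsilon_2)^T .$$

**Definition 4.** A *Bartlett pair* is a vector $\sqrt\omega\, b_\nu+\sqrt\tau\, g$ with independent summands, where $\omega>0$, $\tau\ge0$ and $1\le\nu\le\infty$.

The value $\nu=1$ gives two identically distributed non-circular Gaussian sources. The value $\nu=2$ gives a pair equivalent to a circular Gaussian pair. The value $\nu=\infty$ gives two BPSK signals with equal signal-to-noise ratios.

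**Lemma 2.** *A Bartlett pair $s$ satisfies $R_\theta s\simeq s$ for every $\theta$. For $i=1,2$,*

$$Ee^{-t|s_i|^2}=\begin{cases}(1+\tau t)^{\nu/2-1}\big(1+(\tau+2\omega/\nu)t\big)^{-\nu/2},&\nu<\infty,\\[2pt] (1+\tau t)^{-1}\exp\{-\omega t/(1+\tau t)\},&\nu=\infty.\end{cases}\tag{2}$$

The amplitude laws in (2) are the shadowed Rice laws of fading theory (Abdi et al., 2003) and their limits.

### 4.2. Mirror pairs

**Definition 5.** A source vector $s\in\mathbb C^2$ is a *mirror pair* if $R_{\pi/4}s\simeq s^*$.

The condition is easily checked in the Stokes coordinates

$$X+jY=2s_1s_2^*,\qquad Z=|s_1|^2-|s_2|^2,$$

which determine $ss^H$. The rotation $R_{\pi/4}$ sends $(X,Y,Z)$ to $(-Z,Y,X)$. Conjugation followed by a sign change of $s_2$ sends it to $(-X,Y,Z)$. Hence $s$ is a mirror pair if and only if

$$(X,Y,Z)=_d(Z,Y,X).\tag{3}$$

Every Bartlett pair is a mirror pair, since it satisfies $s^*=_ds$. There are others. Call $\{\pm a,\pm b\}$ a *$45^\circ$ parallelogram* if

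$$|a|^2-|b|^2=2\,|\operatorname{Im}(ab^*)|>0.\tag{4}$$

This says that the sides $a+b$ and $a-b$ meet at $45^\circ$.

**Lemma 3.** *Let $\alpha,\beta$ be independent with a common symmetric law. Then $(\alpha,j\beta)^T$ is a mirror pair if this law is either*

*(i) supported on a $45^\circ$ parallelogram, or*

*(ii) the lattice Gaussian law on $1+2\mathbb Z[j]$, with masses proportional to $e^{-r|x|^2}$ for some $r>0$.*

## 5. Identifiability and separation

### 5.1. A Darmois–Skitovich theorem for $zz^H$

A unitary matrix is *indecomposable* if no permutation of its rows and columns makes it block diagonal with more than one block.

**Theorem 1.** *Let $s,\tilde s$ be source vectors and let $Gs\simeq\tilde s$, with $G$ non-singular. After replacing $s$ and $\tilde s$ by suitable copies, $G$ becomes block diagonal with indecomposable unitary blocks. Each block $U$ of size $k\ge2$, with its subvector $s_I$, satisfies one of the following:*

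*(a) $s_I\simeq\sqrt\tau\,g$ for some $\tau>0$;*

*(b) $k\ge3$, $U$ is real, and the components of $s_I$ are identically distributed non-circular Gaussian variables;*

*(c) $k=2$, $U=R_\theta$, and $s_I$ is equivalent to a Bartlett pair;*

*(d) $k=2$, $U=R_{\pi/4}$, and $s_I$ is a mirror pair.*

*Within such a block, all the moduli $|s_i|$ and $|\tilde s_i|$ have the same law, with a finite fourth moment, and $|\kappa(s_i)|=\lambda(s_i)\lambda(s_l)$ for $i\neq l$.*

*Conversely, in each of the four cases $Us_I$ is equivalent to a source vector.*

**Remark 1.** If the sources outside $I$ are circular, each case produces a spurious solution of the whole model. Non-circular sources outside $I$ may act as a phase reference, so for $d>2$ we do not claim that an exceptional block always causes an ambiguity.

For two sources the criterion is exact.

**Corollary 1.** *Let $d=2$ in model (1). If a copy of $s$ is equivalent to a Bartlett pair, there are infinitely many solutions. If not, there are exactly two solutions when a copy of $s$ is a mirror pair, and exactly one otherwise.*

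The modulus of a Bartlett source is constant or has a continuous law. Both examples in Lemma 3 therefore have exactly two solutions. This has no counterpart in ordinary ICA, where an ambiguity always comes with a continuum of solutions.

The next theorem lists the mirror pairs among digital and constant modulus signals.

**Theorem 2.** *Let $s=(\alpha,j\beta)^T$ be a source vector for which $|\alpha|$ takes finitely many values. Then $s$ is a mirror pair if and only if $\alpha=_d\beta$ and their support is a two-point set or a $45^\circ$ parallelogram.*

**Corollary 2.** *In model (1), with any $d$, the source $s_i$ is identifiable under each of the following conditions:*

*(i) no other $|s_l|$ is distributed as a constant multiple of $|s_i|$;*

*(ii) $E|s_i|^4=\infty$, or $|\kappa(s_i)|>\lambda(s_i)$;*

*(iii) $|s_i|$ takes finitely many values, and the support of $s_i$ is neither a two-point set nor a $45^\circ$ parallelogram.*

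Conditions (ii) and (iii) put no further restriction on the other sources.

### 5.2. A phase-blind extension of DOGMA

Let $C_1$ be a phase-blind scatter matrix, that is, a positive definite phase-blind functional with $C_1(Qz)=QC_1(z)Q^H$ for non-singular $Q$. Choose $t>0$ and a complex symmetric matrix $\Gamma$.

**Algorithm.**

(a) Find $B$ with $B^HB=C_1(z)^{-1}$ and put $v=Bz$.

(b) Find a unitary matrix $U_2$ of eigenvectors of $S(v)+N(v,\Gamma)N(v,\Gamma)^H$.

(c) Return $W=U_2^HB$.

For $\Gamma=0$ this is DOGMA with the weighted spatial scatter matrix $S_\psi(v)=E[\psi(\|v\|^2)vv^H]$ and the weight $\psi(x)=e^{-tx}$. The use of complex symmetric fourth-order matrices for non-circular sources goes back at least to De Lathauwer and De Moor (2002).

By symmetry $C_1(s)$ is diagonal, so we may scale the sources to have $C_1(s)=I$.

**Theorem 3.** *Assume model (1), with $C_1(s)$ existing and equal to $I$.*

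*(i) If the laws of $|s_1|,\dots,|s_d|$ are distinct, then $\Gamma=0$ gives a separating matrix for all but countably many $t$. If two of these laws coincide, then $S_\psi(v)$ has a repeated eigenvalue for every $\psi$ for which it exists.*

*(ii) Suppose that whenever $|s_i|=_d|s_l|$ with $i\ne l$, the identity $|c_i(t)|=|\rho_i(t)\rho_l(t)|$ fails for some $t>0$. Then $W$ is separating for Lebesgue almost every $(t,\Gamma)$.*

Thus DOGMA with an unsymmetrized $S_\psi$ needs distinct laws of the *moduli*, which is stronger than distinct laws of the sources. The added term removes this need except under the identity in (ii).

## 6. Communications example

Ollila et al. (2008) separate a BPSK signal, an 8-QAM signal and a circular Gaussian signal. Consider this mixture without sensor noise but with a common phase disturbance, and take $C_1$ to be the covariance matrix. The three moduli have distinct laws, so Theorem 3(i) applies.

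Now replace the 8-QAM signal by QPSK. Two moduli are constant, so every $S_\psi$ has a repeated eigenvalue. In particular, FOBI and the sign covariance matrix do not determine the separating matrix. For QPSK, however, $c=-1$ and $\rho=0$, so Theorem 3(ii) applies. If the replacement is a second BPSK signal, Lemma 2 and Remark 1 give infinitely many solutions.

Finally, let $\alpha,\beta$ be independent and uniform on $\{\pm1,\pm(1+2j)\}$, and let $s=(\alpha,j\beta)^T$. Table 1 lists the eight equally likely values of $ss^H$. Exchanging $X$ and $Z$ swaps the last two rows and fixes the others, so (3) holds.

**Table 1.** Stokes coordinates of the four-point pair

| $\alpha$ | $\beta$ | $X$ | $Y$ | $Z$ |
|---|---|---|---|---|
| $1$ | $\pm1$ | $0$ | $\mp2$ | $0$ |
| $1+2j$ | $\pm(1+2j)$ | $0$ | $\mp10$ | $0$ |
| $1+2j$ | $1$ | $4$ | $-2$ | $4$ |
| $1$ | $1+2j$ | $-4$ | $-2$ | $-4$ |
| $1+2j$ | $-1$ | $-4$ | $2$ | $4$ |
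| $1$ | $-(1+2j)$ | $4$ | $2$ | $-4$ |

A receiver without a phase reference finds two explanations of the data. One is the true pair. The other consists of their normalized sum and difference, which look like independent signals built on the alphabet $\{\pm1,\pm(1-2j)\}$.

## 7. Conclusions and open problems

For symmetric sources, losing the common phase adds ambiguities of a limited kind: they involve sources that are Gaussian up to phase, or they occur in pairs. Three questions remain.

First, mirror pairs are characterized by (3), but we have listed them only when the modulus takes finitely many values. Lemma 3(ii) shows that a full list must include further laws.

Second, symmetry cannot simply be dropped. Let $s_1,s_2$ be independent on $\mathbb Z+\tfrac14$ with masses proportional to $e^{-x^2}$, and let $\epsilon$ be an independent fair sign. Then $\epsilon(s_1+s_2)$ and $\epsilon(s_1-s_2)$ are independent lattice Gaussian variables on $\mathbb Z+\tfrac12$ and $\mathbb Z$. Only one has an atom at zero, so the conclusion of Theorem 1 about the moduli fails.

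Third, Theorem 3 concerns the population functional. Its sampling properties have not been studied here.

## Appendix. Proofs

A dot denotes $d/dt$. All damped moments are real-analytic in $t>0$, so a product of them vanishes identically only if a factor does.

**Proof of Lemma 1.** Both matrices are phase-blind and transform as stated under unitary maps, so take $v=s$. By symmetry, a moment vanishes unless each index occurs an even number of times. For $i\ne l$, the $(i,l)$ entry of $E_t[(s^H\Gamma s^*)ss^T]$ is therefore $2\Gamma_{il}\sigma_i\sigma_l$. Its $(i,i)$ entry is $\Gamma_{ii}E_t|s_i|^4+\sum_{l\ne i}\Gamma_{ll}\rho_i\rho_l^*$. Subtracting $2S\Gamma S^T$ gives the result. $\square$

**Proof of Lemma 2.** Let $1<\nu<\infty$ and $V=\nu\operatorname{Re}(b_\nu b_\nu^H)$. Then

$$V=TT^T,\qquad T=\begin{pmatrix}\chi_\nu&0\\ \epsilon_1\zeta&\chi_{\nu-1}\end{pmatrix}.$$

By the Bartlett decomposition (Muirhead, 1982, Section 3.2), $V$ has density proportional to $(\det V)^{(\nu-3)/2}e^{-\operatorname{tr}V/2}$ on the positive definite matrices. Hence $R_\theta VR_\theta^T=_dV$.

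The matrix $\nu\operatorname{Im}(b_\nu b_\nu^H)$ is antisymmetric, so rotations fix it. Its off-diagonal entry is $\sqrt{\det V}$ times a fair sign independent of $V$. Thus $R_\theta b_\nu\simeq b_\nu$. The cases $\nu=1,\infty$ follow by weak limits, and adding $\sqrt\tau g$ preserves the relation.

Both squared moduli of $b_\nu$ have law $\chi^2_\nu/\nu$. Formula (2) now follows from

$$Ee^{-t|x+\sqrt\tau g_1|^2}=(1+\tau t)^{-1}e^{-t|x|^2/(1+\tau t)}.\qquad\square$$

**Proof of Lemma 3.** (i) Here

$$X=2\operatorname{Im}(\alpha\beta^*),\qquad Y=-2\operatorname{Re}(\alpha\beta^*),\qquad Z=|\alpha|^2-|\beta|^2,$$

and (4) gives $|X|=|Z|$. On the event $X=Z$, exchanging $X$ and $Z$ does nothing. On the event $X=-Z\neq0$, it has the same effect as exchanging $\alpha$ and $\beta$, which preserves both the event and the law. So (3) holds.

(ii) Let $\Lambda_0$ be the set of vectors in $\mathbb Z[j]^2$ congruent to $(1,j)$ modulo $2$. Then $s=(\alpha,j\beta)^T$ is lattice Gaussian on $\Lambda_0$. It is therefore equivalent to the lattice Gaussian vector on $\Lambda=\Lambda_0\cup j\Lambda_0$, where $j\Lambda_0$ is the class of $(j,1)$.

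The unitary map $e^{-j\pi/4}R_{\pi/4}$ sends $(1+2a,\ j+2b)$ to

$$\big(1+(1-j)(b+a),\ \ j+(1-j)(b-a)\big).$$

The numbers $(1-j)(b\pm a)$ are both congruent to $0$ or both congruent to $1+j$ modulo $2$. The map thus sends $\Lambda$ into itself. It is onto, because each sphere contains finitely many points of $\Lambda$. Hence $R_{\pi/4}s\simeq s=_ds^*$. $\square$

**Proof of Theorem 1.** The converse follows from the invariance of the Gaussian laws, Lemma 2 and Definition 5. We prove the direct part in eight steps. A tilde marks quantities belonging to $\tilde s$.

*Step 1: reduction to a unitary block.* The non-singular matrices $K$ with $Ks\simeq s$ form a closed group. This group is bounded. Otherwise some $K_n/\|K_n\|$, with $\|K_n\|\to\infty$, would converge to a non-zero matrix that annihilates $s$ almost surely. That is impossible, since the support of $s$ spans $\mathbb C^d$.

The group is therefore compact and preserves a Hermitian inner product. It contains $J$ and $G^{-1}JG$ for every diagonal sign matrix $J$. So both the standard basis and the columns of $G^{-1}$ are orthogonal for this inner product. Rescaling $s$ and $\tilde s$ makes $G$ unitary, and permuting them splits it into indecomposable blocks.

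From now on fix a block $U$ of size $k\ge2$ and write $s,\tilde s$ for its subvectors, so that $Us\simeq\tilde s$. Indecomposability gives:

(F) If $\Delta$ and $U\Delta U^H$ are both diagonal, they are the same scalar matrix.

Indeed, the $l$th entry of the first equals the $i$th entry of the second whenever $U_{il}\neq0$.

*Step 2: moments of orders two and four.* By Lemma 1 and (F), all $\sigma_i$ and $\tilde\sigma_i$ equal one function $\sigma$. Since $\sigma_i$ is minus the logarithmic derivative of $Ee^{-t|s_i|^2}$, all $2k$ squared moduli have the same Laplace transform $L$. They also share one function $c$, and

$$\sigma=-\dot L/L>0,\qquad \dot\sigma=-\sigma^2-c,\qquad \int_0^1\sigma\,dt<\infty.\tag{A.1}$$

Let $\mathcal D$ be the space of diagonal matrices $\Delta$ for which $U\Delta U^T$ is diagonal. For such $\Delta$, the matrix $U\Delta\Delta^HU^H$ is diagonal. By (F), the entries of $\Delta$ have equal moduli. In particular $\dim\mathcal D\le1$.

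By Lemma 1, each column of $M$ is the diagonal of an element of $\mathcal D$. Hence $|c|=|\rho_i\rho_l|\le\sigma^2$ for $i\ne l$, and so $(1/\sigma)^{\textstyle\cdot}\le2$. Infinite variance would force $\sigma\ge1/(2t)$, contrary to (A.1). As $E_t|s_i|^4\le3\sigma^2$, the fourth moment is also finite. Letting $t\downarrow0$ gives $|\kappa(s_i)|=\lambda(s_i)\lambda(s_l)$.

Suppose $c\not\equiv0$. Then $\mathcal D$ contains a unitary $\Delta$. With $\tilde\Delta=U\Delta U^T$, the unitary matrix $O=\tilde\Delta^{-1/2}U\Delta^{1/2}$ satisfies $OO^T=I$, so it is real. After changing the phases of the sources we may therefore assume that $U$ is real. Then $\mathcal D=\mathbb CI$, and

$$\rho_i\rho_l^*=c\qquad(i\ne l).\tag{A.2}$$

The same holds for $\tilde s$.

*Step 3: a generating function.* Define $a_{pq}=a^{(i)}_{pq}(t)$ by

$$e^{-\sigma xy}E_t\big[e^{xs_i+ys_i^*}\big]=\sum_{p,q\ge0}a_{pq}\frac{x^py^q}{p!\,q!}.$$

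Then $a_{00}=1$, $a_{11}=0$, $a_{22}=c$ and $a_{qp}=a_{pq}^*$. Also $a_{m0}=h_{i,m}:=E_ts_i^m$, and $a_{pq}=0$ for odd $p+q$.

Give $a_{pq}$ the weight $p+q$, and let weights add under multiplication. For $f$ of weight $r$ put $Df=-\dot f-r\sigma f$, of weight $r+2$. The operator $D$ obeys the product rule.

The function $F=E_t[e^{xs_i+ys_i^*}]$ satisfies $-\dot F=(\partial_x\partial_y-\sigma)F$. By (A.1), the function $f=e^{-\sigma xy}F$ therefore satisfies

$$-\dot f=\big(\partial_x\partial_y+\sigma(x\partial_x+y\partial_y)-cxy\big)f .$$

Comparing coefficients gives

$$a_{p+1,q+1}=Da_{pq}+pq\,c\,a_{p-1,q-1}.\tag{A.3}$$

Thus $a_{pp}$ depends only on $L$. Moreover, $a_{q+m,q}$ is obtained from $h_{i,m}$ by a real linear differential operator that depends only on $L$.

For $x,y\in\mathbb C^k$, let $\Psi_n(x,y)$ be the part of bidegree $(n,n)$ of

$$e^{-\sigma x^Ty}E_t\big[e^{x^Ts+y^Ts^*}\big].$$

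Its coefficient at $\prod_i x_i^{p_i}y_i^{q_i}$ is $\prod_i a^{(i)}_{p_iq_i}/(p_i!\,q_i!)$. Given $L$, the $\Psi_n$ carry the same information as the damped moments of $ss^H$. These determine the law of $ss^H$, because the damped law has exponential moments. We also have

$$\tilde\Psi_n(x,y)=\Psi_n(U^Tx,U^Hy).\tag{A.4}$$

Call a polynomial *pure* if, in each of its monomials, all exponents are even and no $x_i$ occurs together with $y_i$.

**Claim A.** *If $P$ has bidegree $(n,n)$ with $n\ge1$, and both $P(x,y)$ and $P(U^Tx,U^Hy)$ are pure, then $P=0$.*

To prove this, note that $P(Rx,y)=P(x,y)$ for $R=J$ and for $R=U^TJU^*$, where $J$ is any diagonal sign matrix. By (F), only scalars commute with the unitary group that these matrices generate, so this group is irreducible. By Burnside's theorem, an irreducible complex matrix group spans all matrices.

The space of matrices $K$ with $\sum_{i,l}K_{il}\partial_{x_i}\partial_{y_l}P=0$ is stable under $K\mapsto RK$. It contains $I$, because $P$ is pure. It thus contains every $K$. Hence all $\partial_{x_i}\partial_{y_l}P$ vanish and $P=0$.

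*Step 4: the case $c\equiv0$.* By (A.1), $L=1/(1+\tau t)$ for some $\tau>0$. By (A.3), $a_{pp}=0$ for $p\ge1$. For $\sqrt\tau g$, all $\Psi_n$ with $n\ge1$ vanish. Suppose this fails for $s$, and take the least $n\geq1$ with $\Psi_n\not\equiv0$ as a function of $t$.

Consider a monomial of $\Psi_n$ whose coefficient is not identically zero. For each index $i$ occurring in it, $p_i\ne q_i$ and $h_{i,|p_i-q_i|}\not\equiv0$. Subtracting $\min(p_i,q_i)$ from both exponents, for every $i$, gives another non-constant monomial whose coefficient is not identically zero. By minimality of $n$, every $\min(p_i,q_i)$ is zero.

So $\Psi_n$ is pure, and likewise $\tilde\Psi_n$. This contradicts Claim A. Hence (a) holds.

In the remaining steps $c\not\equiv0$, $U$ is real, and (A.2) holds.

*Step 5: the case $k\ge3$.* By (A.2), all $\rho_i$ equal one function $\rho$ with $|\rho|^2=c$. Put $\beta=\rho^*D\rho$ and $Q(x)=\sum x_i^2$. Since $a_{31}=D\rho$ and $a_{33}=Dc=\beta+\beta^*$,

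$$12\Psi_3=-\tfrac23(\beta+\beta^*)\sum_i x_i^3y_i^3+\beta\,Q(y)\sum_i x_i^3y_i+\beta^*Q(x)\sum_i x_iy_i^3 .$$

For fixed $y$, this lies in the space $\mathcal V$ of cubics $\sum\alpha_ix_i^3+Q(x)\ell(x)$ with $\ell$ linear. Let $u^T$ be the first row of $U$. The same formula for $\tilde s$, together with (A.4), gives

$$12\Psi_3(x,u)=\tfrac13(\tilde\beta-2\tilde\beta^*)(u^Tx)^3+\tilde\beta^*Q(x)\,u^Tx .$$

By indecomposability $u$ has two non-zero entries, say $u_1$ and $u_2$. A cubic in $\mathcal V$ has no $x_1x_2x_3$ term and has equal coefficients at $x_1x_2^2$ and $x_1x_3^2$. For $(u^Tx)^3$ this would mean $u_3=0$ and $u_2^2=u_3^2$, which is impossible. So $\tilde\beta=2\tilde\beta^*$, that is, $\tilde\beta=0$. Exchanging $s$ and $\tilde s$ gives $\beta=0$.

Thus $\dot\rho=-2\sigma\rho$, and $\rho$ has constant argument. Multiplying each of $s,\tilde s$ by a unimodular constant, we may assume $\rho=\tilde\rho>0$. Then $(\sigma\pm\rho)^{\textstyle\cdot}=-(\sigma\pm\rho)^2$. By (A.1),

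$$\sigma\pm\rho=\frac{\tau_\pm}{1+\tau_\pm t},\qquad 0\le\tau_-<\tau_+<\infty .$$

Let $s^0$ have independent Gaussian components whose real and imaginary parts are independent with variances $\tau_+/2$ and $\tau_-/2$. It has the same $L$ and $\rho$ as $s$, and $Us^0=_ds^0$. For even $m$ its moments are $h^0_m=(m-1)!!\,\rho^{m/2}\ne0$.

Let $m\ge4$ be even, and suppose $h_{i,r}=\tilde h_{i,r}=h_r^0$ for all $i$ and all $r<m$. A monomial of $\Psi_m-\Psi_m^0$ must then have $|p_i-q_i|=m$ for some $i$. So this difference is pure, and so is $\tilde\Psi_m-\Psi^0_m$. By Claim A both vanish.

For distinct $i,l,l'$, the coefficient of $x_i^my_l^{m-2}y_{l'}^2$ now gives $h_{i,m}=\tilde h_{i,m}=h_m^0$. By induction and (A.3), $s$ and $s^0$ have the same damped moments. Hence $s=_ds^0$, and (b) holds.

*Step 6: a uniqueness principle for $k=2$.* After signed permutations, $U=R_\theta$ with $0<\theta<\pi/2$. Define binary forms

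$$P_n(\xi,\eta)=(n!)^2\,\Psi_n\big((\xi,\eta),(-\eta,\xi)\big)=\sum_{m\text{ even}}Y_{n,m}\,\xi^{n+m}\eta^{n-m}.$$

By (A.4), $\tilde P_n=P_n\circ R_\theta^T$. The coefficients satisfy $Y_{n,-m}=Y_{n,m}^*$ and, for $m\ge0$,

$$Y_{n,m}=\sum_{q=0}^{n-m}(-1)^q\binom n{q+m}\binom nq\,a^{(1)}_{q+m,q}\,a^{(2)}_{n-m-q,\,n-q}.\tag{A.5}$$

Call a form *extremal* if it equals $\mu\xi^{2m}+\mu^*\eta^{2m}$ or $\xi\eta(\mu\xi^{2m}+\mu^*\eta^{2m})$ for some even $m\ge2$.

**Claim B.** *If $P\ne0$ and both $P$ and $P\circ R_\theta^T$ are extremal, then $P$ has degree six and $\theta=\pi/4$.*

The degree determines the type and the value of $m$. On the Riemann sphere, $P$ has $2m$ distinct zeros on the circle $|\xi|=|\eta|$. It also has $2m$ distinct zeros on the different circle

$$|\xi\cos\theta+\eta\sin\theta|=|\eta\cos\theta-\xi\sin\theta| .$$

Two different circles share at most two points, so $\deg P\ge4m-2$. This forces the second type with $m=2$. The zero $(1,0)$ is not on the first circle, so it lies on the second. Hence $\theta=\pi/4$, which proves the claim.

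**Claim C.** *Let $s^0$ be a source pair with the same $L$ as $s$, such that $R_\theta s^0$ is equivalent to a source pair. If $\theta\ne\pi/4$, or if $P_3\equiv P_3^0$, then $s\simeq s^0$.*

For even $m\ge2$ put $f_1=h_{1,m}$ and $f_2=h_{2,m}^*$. By (A.5),

$$Y_{m,m}=f_1f_2,\qquad Y_{m+1,m}=(m+1)(\dot f_1f_2-f_1\dot f_2).$$

These two functions determine every product $a^{(1)}_{q+m,q}\,a^{(2)}_{r,r+m}$. Indeed, if $f_1f_2\equiv0$, all these products vanish. Otherwise the two functions determine $(f_1,f_2)$ up to a change to $(\gamma f_1,f_2/\gamma)$ with constant $\gamma$, and the products are bilinear in $(f_1,f_2)$.

Suppose $n$ is the least index with $P_n\not\equiv P_n^0$. Then $Y_{n,m}=Y^0_{n,m}$ for $m=0$ and for $|m|\le n-2$. So $P_n-P_n^0$ is extremal. The same argument applies to the rotated pairs, and Claim B gives a contradiction.

Hence all $P_n$ agree. So do all the products above, and therefore all $\Psi_n$. This proves Claim C.

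Finally, the terms of $Y_{3,0}$ cancel in pairs. Thus

$$P_3=\xi\eta(\mu\xi^4+\mu^*\eta^4)$$

is extremal, and so is $\tilde P_3$.

*Step 7: the case $\theta=\pi/4$.* Since $\tilde P_3(1,0)=0$, we have $P_3(1,1)=0$, so $\mu$ is purely imaginary. Thus $P_3(\cos\vartheta,\sin\vartheta)=\frac14\mu\sin4\vartheta$, and $\tilde P_3=-P_3$.

Take $s^0=\tilde s^*$. Conjugating a source pair conjugates the coefficients of its forms, so $P_3^0=P_3$. Also $R_{\pi/4}s^0\simeq R_{\pi/2}s^*$, which is a source pair. Claim C gives $s\simeq\tilde s^*$. Hence $R_{\pi/4}s\simeq\tilde s\simeq s^*$, and (d) holds.

*Step 8: the case $\theta\ne\pi/4$.* By Claim C and Lemma 2, it suffices to prove that $L$ has the form (2).

Claim B gives $P_3\equiv0$. On an interval where $c\ne0$, the ratio $\rho_1/\rho_2^*$ is therefore constant. By (A.2), $\rho_1$ and $\rho_2^*$ are reciprocal constant multiples of a function $w$ with $w^2=c$. We give $w$ the weight two.

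From (A.3), $a_{44}=D^2c+9c^2$ and $a^{(i)}_{42}=D^2\rho_i+3c\rho_i$. Substitution in (A.5) gives the real quantities

$$\begin{aligned}Y_{4,0}&=2a_{44}+36c^2=4wD^2w+4(Dw)^2+54w^4,\\ Y_{4,2}&=12wD^2w-16(Dw)^2+36w^4 .\end{aligned}\tag{A.6}$$

The function $f(\vartheta)=\operatorname{Re}P_4(\cos\vartheta,\sin\vartheta)$ is even and has period $\pi/2$, so

$$f(\vartheta)=A_0+A_1\cos4\vartheta+A_2\cos8\vartheta .$$

The function $\tilde f(\vartheta)=f(\vartheta+\theta)$ is also even. As $\sin4\theta\neq0$, this gives $A_1=0$ and $\tilde f=A_0+A_2\cos8\theta\cos8\vartheta$.

The coefficients of $\xi^4\eta^4$ are then $Y_{4,0}=6A_0+70A_2$ and $\tilde Y_{4,0}=6A_0+70A_2\cos8\theta$. They are equal, since they depend only on $L$. As $\cos8\theta\ne1$, we get $A_2=0$.

Hence $\operatorname{Re}P_4=A_0(\xi^2+\eta^2)^4$ for real $\xi,\eta$, and $3Y_{4,2}=2Y_{4,0}$. By (A.6), this says

$$wD^2w=2(Dw)^2,\qquad\text{that is,}\qquad D^2(1/w)=0 .$$

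Put $\phi=|c|^{-1/2}$, of weight $-2$. Then $D\phi=-\dot\phi+2\sigma\phi$ has weight zero and is a real constant $\gamma$. Substituting in (A.1) gives

$$\sigma=\frac{\dot\phi+\gamma}{2\phi},\qquad 2\phi\ddot\phi-\dot\phi^2+\gamma^2=\pm4 .\tag{A.7}$$

Differentiating the second equation shows that $\phi$ is a polynomial of degree at most two. That equation also shows that $\phi$ and $\dot\phi+\gamma$ have no common zero. By analyticity, the formula for $\sigma$ and the identity (A.2) hold on the whole open half-line of convergence of $L$. On this half-line $\sigma>0$ and $|c|\le\sigma^2$.

If $\phi$ is constant, then $L=e^{-\omega t}$. This is (2) with $\nu=\infty$ and $\tau=0$.

Otherwise the rational function $t\sigma(t)$ has a positive limit at infinity, equal to $1$ when $\deg\phi=2$. The rational function $\sigma$ is then negative near $-\infty$, so the abscissa of convergence $-a$ is finite.

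By Landau's theorem, the Laplace transform of a positive measure is singular at a finite abscissa of convergence (Widder, 1941, Chapter II). So $-a$ is the largest real pole of $\sigma$, and $a>0$ by (A.1).

If this pole is double, then

$$\sigma=\frac1{t+a}+\frac{\omega a^2}{(t+a)^2}$$

with $\omega>0$. This is (2) with $\nu=\infty$ and $\tau=1/a$.

If the pole is simple, call its residue $\nu/2>0$. Then

$$\sigma=\frac{\nu/2}{t+a}+\frac{1-\nu/2}{t+b},\qquad a<b\le\infty,$$

where $b=\infty$ means that the second term is absent. As $t\downarrow-a$,

$$c/\sigma^2=-\dot\sigma/\sigma^2-1\to2/\nu-1 .$$

The bound $|c|\le\sigma^2$ gives $\nu\ge1$. We obtain (2) with $\tau=1/b$ and $\tau+2\omega/\nu=1/a$. Hence (c) holds. $\square$

**Proof of Corollary 1.** For $k=2$, case (a) of Theorem 1 is the Bartlett case $\nu=2$. By that theorem, a second solution requires a copy of $s$ that is equivalent to a Bartlett pair or is a mirror pair. In the first situation, the rotations $R_\theta$ with $0\le\theta<\pi/2$ give distinct solutions. In the second, $R_{\pi/4}$ gives a second solution.

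Suppose no copy is equivalent to a Bartlett pair. Every spurious solution then arises by applying $R_{\pi/4}$ to a copy that has identically distributed moduli and satisfies (A.2) with $c\not\equiv0$. These conditions fix the copy up to a common factor and a signed permutation. Such a change multiplies $R_{\pi/4}$ on the left by an element of $\mathcal G$. So there is at most one spurious solution. $\square$

**Proof of Theorem 2.** Sufficiency follows from Lemmas 2 and 3.

For necessity, Step 2 above gives $|\alpha|=_d|\beta|$. After scaling, let the values of $|\alpha|^2$ be $1-\delta_i$, with $0=\delta_0<\delta_1<\cdots$. Let $S_i$ and $S_i'$ be the supports of $\alpha$ and $\beta$ on the $i$th circle.

A point of $S_i\times S'_l$ has *depth* $2-\|s\|^2=\delta_i+\delta_l$, and there $|Z|=|\delta_i-\delta_l|$. By (3), $X=2\operatorname{Im}(\alpha\beta^*)$ and $Z$ are exchangeable given the depth. In particular, at every point of the support, $|X|$ is one of the finitely many values of $|Z|$ possible at that depth. We examine five depths.

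*Depth $0$.* Here $Z=0$, so $X=0$. After a common rotation, $S_0=S_0'=\{\pm1\}$. This settles the case of one circle.

*Depth $\delta_1$.* Here $|Z|=\delta_1$. So $2|\operatorname{Im}b|=\delta_1$ for every $b\in S_1\cup S_1'$.

*Depth $2\delta_1$.* Here $|Z|\in\{0,2\delta_1\}$. On $S_1\times S_1'$ we have $|X|<2\delta_1$, since the real parts are less than $1$ in modulus. So $X=0$ there, and $S_1=S_1'=\{\pm b\}$. If there are two circles, the support satisfies (4), and symmetry gives $\alpha=_d\beta$.

Suppose there is a third circle, and take $e\in S_2$.

*Depth $\delta_2$.* Here $|Z|=\delta_2$, except possibly on $S_1\times S_1'$, where $X=Z=0$. By exchangeability, $X=0$ implies $Z=0$ almost surely. Hence $2|\operatorname{Im}e|=\delta_2$.

*Depth $\delta_1+\delta_2$.* Here $|Z|\in\{\delta_2-\delta_1,\ \delta_2+\delta_1\}$. But

$$2|\operatorname{Im}(eb^*)|\le|\operatorname{Re}b|\,\delta_2+|\operatorname{Re}e|\,\delta_1<\delta_1+\delta_2 .$$

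So $2|\operatorname{Im}(eb^*)|=\delta_2-\delta_1$.

Any two points $x,y$ among $1,b,e$ now satisfy $2|\operatorname{Im}(xy^*)|=\big||x|^2-|y|^2\big|$. Equivalently,

$$|\sin(\arg x-\arg y)|=\sinh\big|\log|x|-\log|y|\big| .$$

The function $|\sin|$ is subadditive, while $\sinh$ is strictly superadditive on $(0,\infty)$. Since $1>|b|>|e|>0$, the three equations are incompatible. $\square$

**Proof of Corollary 2.** A source that is not identifiable lies in a block of size at least two in Theorem 1. The conclusions about moduli and moments there exclude (i) and (ii). If its modulus takes finitely many values, cases (a) and (b) are impossible. In cases (c) and (d) the block is a mirror pair, and Theorem 2 excludes (iii). $\square$

**Proof of Theorem 3.** The matrix $U=BA$ is unitary, and $v\simeq Us$. By Lemma 1, the matrix in step (b) has the columns of $U$ as eigenvectors. Its eigenvalues are

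$$\sigma_i(t)+|(M\gamma)_i|^2,$$

where $\gamma$ is the diagonal of $U^H\Gamma U^*$. If they are distinct, $W$ is separating. They are real-analytic in $(t,\Gamma)$.

For $\Gamma=0$, two eigenvalues agree for all $t$ exactly when $|s_i|=_d|s_l|$. Otherwise they agree for at most countably many $t$. If $|s_i|=_d|s_l|$, the eigenvalues $E[\psi(\|s\|^2)|s_i|^2]$ and $E[\psi(\|s\|^2)|s_l|^2]$ of $S_\psi(v)$ coincide. This proves (i).

Suppose two eigenvalues agree for all $(t,\Gamma)$. Taking $\gamma=0$ gives $|s_i|=_d|s_l|$. Taking $\gamma$ to be the $i$th unit vector then gives $|c_i|\equiv|\rho_i\rho_l|$. The hypothesis of (ii) excludes this, so the eigenvalues are distinct outside a null set. $\square$
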